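# Continuity of the stress in plane no–tension bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stress in a no–tension (masonry–like) material is given by a metric projection onto the cone of negative semidefinite matrices. We examine the interior regularity of the equilibrium stress in a homogeneous body with an arbitrary, possibly anisotropic, tensor of elastic constants. It is assumed that the body force is of class 2 and that the loads can be balanced by a negative semidefinite stress field which is uniformly negative definite on the open set under consideration. It is shown that on this set (a) the stress in a plane body is continuous, across cracks and across all interfaces between the compressed, fractured and unstressed regions, and (b) in every dimension the stress has a locally square integrable gradient. A consequence is the interior $C^2$ regularity of the minimizer of a positive definite quadratic functional of the hessian among convex functions of two variables, when the clamped boundary data come from a locally uniformly convex function. Examples show that the assumption on the loads cannot be omitted and that the stress need not be Hölder continuous with any exponent above $1/2$.

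**MSC 2020.** 74G40 Primary, 49N60, 35J87, 26B25.

**Keywords.** No–tension material, metric projection, convexity constraint, regularity.

**Contents.** 1 Introduction. 2 The gradient of the stress. 3 The compressed region. 4 Continuity. 5 Examples. 6 References.

## Chapter 1. Introduction

Let $m\ge2$ and let $\mathrm{Sym}$ be the space of symmetric $m\times m$ matrices with the scalar product $a\cdot b=\operatorname{tr}(ab)$. Let $\mathrm{Sym}^\pm$ be the cones of positive and negative semidefinite matrices. Fix a symmetric positive definite linear map $A:\mathrm{Sym}\to\mathrm{Sym}$, the compliance. A no–tension material [2, 9, 11, 13] assigns to a strain $e$ the unique stress $\sigma$ and fracture strain $p$ such that

$$e=A\sigma+p,\qquad \sigma\in\mathrm{Sym}^-,\qquad p\in\mathrm{Sym}^+,\qquad \sigma p=0. \tag{1.1}$$

Thus $\sigma$ is the metric projection of $A^{-1}e$ onto $\mathrm{Sym}^-$ relative to the scalar product $a\cdot Ab$.

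With this material as the main motivation, Šilhavý [15] expressed the derivative of a metric projection through the second fundamental forms of the manifolds that compose the boundary of the convex set. This describes how the stress depends on the strain. The purpose of the present paper is to describe how it depends on the position in a body in equilibrium. Elliptic regularity theory does not apply. The derivative of the projection jumps, it has a kernel wherever the material fractures, and the strain is in general only a measure.

We use the principle of minimum complementary energy. Let $\Omega\subset\mathbf R^m$ be a bounded Lipschitz domain and $V$ a closed subspace of $H^1(\Omega,\mathbf R^m)$ containing $H^1_0$. Let $u_0\in H^1$ be the prescribed displacement and $\ell\in V^*$ the load, with $\ell(v)=\int f\cdot v$ for smooth $v$ of compact support. Write $Ev$ for the symmetric part of $\nabla v$. A field $\tau\in L^2(\Omega,\mathrm{Sym})$ is *equilibrated* if $\int\tau\cdot Ev=\ell(v)$ for all $v\in V$, and *admissible* if moreover $\tau\in\mathrm{Sym}^-$ almost everywhere. If admissible fields exist, exactly one of them minimizes

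$$I(\tau)=\int_\Omega\left(\tfrac12A\tau\cdot\tau-\tau\cdot Eu_0\right).$$

We call it the *equilibrium stress* and denote it by $\sigma$. Throughout, $\omega$ is an open subset of $\Omega$.

**1.1 Assumption S.** There are an admissible field $\sigma^0$ and a number $\delta_0>0$ such that $\sigma^0\le-\delta_0\mathbf 1$ almost everywhere in $\omega$.

This is a local form of the safe load condition of the existence theory [2, 11]. It holds with $\omega=\Omega$ if $V=H^1_0$ and $f$ is bounded: subtract a large multiple of $\mathbf 1$ from a bounded solution of $\operatorname{div}\tau=-f$.

The main result is the following.

**1.2 Theorem.** *Let $m=2$, let* **S** *hold, and let $f\in C^2(\omega)$. Then $\sigma$ is continuous on $\omega$.*

The proof starts from a weaker assertion, valid in every dimension.

**1.3 Theorem.** *Let $m\ge2$, let* **S** *hold, and let $f\in H^2_{\rm loc}(\omega)$. Then $\sigma\in H^1_{\rm loc}(\omega)$.*

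A continuous stress can be multiplied by a measure. Hence (1.1) acquires its literal meaning, also on cracks.

**1.4 Corollary.** *Under the hypotheses of Theorem 1.2, on every disc with closure in $\omega$ there are a bounded displacement $u$ and a $\mathrm{Sym}^+$ valued measure $p$ such that $Eu=A\sigma+p$ and $\sigma p=0$. In particular, $p$ vanishes on the open set $\{\det\sigma>0\}$.*

In terms of the Airy function we obtain a result on variational problems with a convexity constraint.

**1.5 Corollary.** *Let $\Omega\subset\mathbf R^2$ be bounded, open and convex, let $\mathcal A:\mathrm{Sym}\to\mathrm{Sym}$ be symmetric and positive definite, and let $\varphi_0\in H^2(\Omega)$ have a locally uniformly positive definite hessian. Then the minimizer of $\int_\Omega\mathcal A\nabla^2\varphi\cdot\nabla^2\varphi$ among the convex functions in $\varphi_0+H^2_0(\Omega)$ belongs to $H^3_{\rm loc}(\Omega)\cap C^2(\Omega)$.*

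The closest earlier results come from perfect plasticity. Local $H^1$ regularity of the stress for the von Mises criterion is due to Seregin (see [10]) and to Bensoussan & Frehse [6]. Babadjian, Giacomini & Mora [4] treat compact deviatoric yield sets with a positively curved boundary of class 2. Pressure dependent cones were considered by Seregin [14] and, for the plane quasistatic problem with isotropic elasticity, by Babadjian & Mora [5]. For $m=2$ the cone $\mathrm{Sym}^-$ is a circular cone of that type, so we claim no novelty for the plane isotropic case of Theorem 1.3. For $m\ge3$ the cone has edges besides its vertex. Babadjian & Francfort [3] go beyond $H^1$ inside the plastic zone of a scalar model, using characteristics. To our knowledge, even the local boundedness of the stress in Theorem 1.2 was not known, also for isotropic $A$ and $f=0$.

Corollary 1.5 may be compared with the $C^2$ theorem of Caffarelli & Friedman [7] for the plane biharmonic obstacle problem, where the constraint is on $\varphi$ rather than on $\nabla^2\varphi$. For first order functionals under the convexity constraint, $C^1$ regularity was proved by Carlier & Lachand-Robert [8].

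In the plane, $H^1$ just fails to imply continuity, since the mean values over shrinking discs may drift slowly. The usual remedy, hole filling [18], fails because the local energy inequality contains the fracture strain, whose mean values are unbounded near a crack. We use instead a test function that vanishes with $\det\sigma$, so that the fracture strain does not enter. The resulting inequality controls all derivatives of the stress except one: the derivative of the dominant principal stress across its own line of action. That derivative is handled by averaging over long rectangles parallel to the line. The two estimates improve each other, and together they make the drift summable.

All results are interior. We obtain no Hölder modulus, and continuity for $m\ge3$ remains open.

## Chapter 2. The gradient of the stress

In this chapter the hypotheses of Theorem 1.3 are in force. We penalize the constraint and differentiate the equation of equilibrium, as in [6, 10, 5]. Constants do not depend on the penalty parameter $\varepsilon$.

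### 2.1 Penalization

Let $P$ be the euclidean projection onto $\mathrm{Sym}^-$. Let $\sigma_\varepsilon$ minimize $I(\tau)+(2\varepsilon)^{-1}\int|\tau-P\tau|^2$ among equilibrated fields, and put

$$\tau_\varepsilon=P\sigma_\varepsilon,\qquad p_\varepsilon=(\sigma_\varepsilon-\tau_\varepsilon)/\varepsilon .$$

Then $p_\varepsilon\ge0$, $\tau_\varepsilon\le0$ and $p_\varepsilon\tau_\varepsilon=0$.

**2.1.1 Lemma.** *We have $\sigma_\varepsilon\to\sigma$ in $L^2(\Omega)$. For every ball $B$ with closure in $\omega$ we have $\sigma_\varepsilon,p_\varepsilon\in H^1(B)$, and there are $v_\varepsilon\in H^2(B)$ such that $Ev_\varepsilon=A\sigma_\varepsilon+p_\varepsilon$ and*

$$\int_B\left(|\sigma_\varepsilon|^2+\varepsilon|p_\varepsilon|^2+|p_\varepsilon|+|v_\varepsilon|^2\right)\le C. \tag{2.1.1}$$

*If $\sigma_\varepsilon$ is bounded in $L^q_{\rm loc}(\omega)$ for some $q>m$, then $v_\varepsilon$ is bounded in $L^\infty(B)$.*

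**Proof** Comparison with $\sigma$ gives $I(\sigma_\varepsilon)+\frac\varepsilon2\int|p_\varepsilon|^2\le I(\sigma)$. This bounds the first two terms of (2.1.1) and shows that every weak limit of $\sigma_\varepsilon$ is an admissible minimizer. Hence $\sigma_\varepsilon\rightharpoonup\sigma$ and $I(\sigma_\varepsilon)\to I(\sigma)$, so the convergence is strong.

By Korn's inequality $E(V)$ is closed in $L^2$. The Euler equation therefore says that $A\sigma_\varepsilon+p_\varepsilon=Ev_\varepsilon$ with $v_\varepsilon\in u_0+V$. Thus $\sigma_\varepsilon$ is a Lipschitz and strongly monotone function of $Ev_\varepsilon$. Difference quotients give $v_\varepsilon\in H^2_{\rm loc}(\omega)$, and hence $\sigma_\varepsilon,p_\varepsilon\in H^1_{\rm loc}(\omega)$.

Testing the Euler equation by $\sigma_\varepsilon-\sigma^0$ gives $\int_\Omega p_\varepsilon\cdot(\sigma_\varepsilon-\sigma^0)\le C$. The integrand is nonnegative, and it is at least $\delta_0|p_\varepsilon|$ on $\omega$. So $Ev_\varepsilon$ is bounded in $L^1(\omega)$.

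Let $B'$ be the $R$–neighborhood of $B$, with closure in $\omega$. After subtracting a rigid displacement we have $\|v_\varepsilon\|_{L^1(B')}\le C\|Ev_\varepsilon\|_{L^1(B')}$ [16; Chapter II]. We now argue as in the proof that monotone maps are locally bounded (cf. [1]). Integrating $Ev_\varepsilon\ge A\sigma_\varepsilon$ along a segment gives, for almost all $x\in B$ and $|z|<R$,

$$v_\varepsilon(x)\cdot z\le R|v_\varepsilon(x+z)|+R^2\int_0^1|A\sigma_\varepsilon(x+tz)|\,dt .$$

Take the positive part and integrate with respect to $z$:

$$|v_\varepsilon(x)|\le C+C\int_0^1\!\!\int_{|z|<R}|\sigma_\varepsilon(x+tz)|\,dz\,dt .$$

Minkowski's inequality gives the $L^2$ bound. The inner integral is at most $Ct^{-m/q}\|\sigma_\varepsilon\|_{L^q(B')}$, which gives the last assertion. □

### 2.2 The curvature term

**2.2.1 Lemma.** *Let $p,\tau$ be $H^1$ fields with $p\ge0$, $\tau\le0$ and $p\tau=0$. Then, for each $k$ and almost everywhere,*

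$$\partial_kp\cdot\partial_k\tau\ge0,\qquad |p\,\partial_k\tau|^2\le|p||\tau|\,\partial_kp\cdot\partial_k\tau .$$

**Proof** Take a point at which both fields are differentiable along the $k$th coordinate line, and denote this derivative by a prime. Diagonalize $p$ and $\tau$ simultaneously at that point, with eigenvalues $p_i$ and $\tau_i$. Semidefiniteness gives $p'_{ij}=0$ if $p_i=p_j=0$, and $\tau'_{ij}=0$ if $\tau_i=\tau_j=0$. Differentiating $p\tau=0$ gives $p'_{ij}\tau_j+p_i\tau'_{ij}=0$. Hence

$$p'\cdot\tau'=2\sum_{p_i>0>\tau_j}\frac{p_i}{|\tau_j|}(\tau'_{ij})^2,\qquad |p\tau'|^2=\sum_{p_i>0>\tau_j}p_i^2(\tau'_{ij})^2 .\qquad\square$$

Up to sign, the first sum is the second fundamental form of the matrices of fixed rank [15; Proposition 4.2.2], multiplied by the normal $p$.

**2.2.2 Proof of Theorem 1.3.** We omit the index $\varepsilon$ and sum over repeated indices. Put

$$Q=\partial_kp\cdot\partial_k\sigma=\varepsilon|\nabla p|^2+\partial_kp\cdot\partial_k\tau\ge0 .$$

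By Lemma 2.2.1, for each $k$,

$$|p\,\partial_k\sigma|^2\le2(\varepsilon|p|^2+|p||\tau|)\,Q. \tag{2.2.1}$$

Let $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$, let $\eta=\zeta^4$, and put

$$X=\int\eta\,(|\nabla\sigma|^2+Q),\qquad W=\int\zeta^2(\varepsilon|p|^2+|p||\tau|).$$

We have

$$|p||\tau|\le-\operatorname{tr}p\operatorname{tr}\tau=\varepsilon(\operatorname{tr}p)^2+(\operatorname{tr}A\sigma-\operatorname{div}v)\operatorname{tr}\sigma .$$

Integrating the term with $\operatorname{div}v$ by parts and using (2.1.1), we obtain $W\le C(1+X^{1/2})$.

Test $\operatorname{div}\partial_k\sigma=-\partial_kf$ by $\eta\,\partial_kv$. In the term containing $\nabla\eta$ substitute $\partial_kv_i=2(Ev)_{ik}-\partial_iv_k$ and integrate by parts. The result is

$$\begin{aligned}\int\eta\,(A\partial_k\sigma\cdot\partial_k\sigma+Q)={}&-2\int(Ev)_{ik}\,\partial_k\sigma_{ij}\,\partial_j\eta-\int v_k\,\partial_k\sigma_{ij}\,\partial_i\partial_j\eta\\&+\int v_k\,\partial_kf_j\,\partial_j\eta-\int v\cdot\partial_k(\eta\,\partial_kf).\end{aligned}$$

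Since $|\nabla\eta|\le C\zeta^3$ and $|\nabla^2\eta|\le C\zeta^2$, estimates (2.1.1) and (2.2.1) give

$$X\le C(1+X^{1/2}+X^{1/2}W^{1/2})\le C(1+X^{3/4}).$$

As $X$ is finite, $X\le C$. Thus $\sigma_\varepsilon$ is bounded in $H^1_{\rm loc}(\omega)$, and the theorem follows. □

## Chapter 3. The compressed region

From now on $m=2$. This chapter shows that the region of biaxial compression is open and that the principal stress closer to zero is continuous.

### 3.1 The Airy function

Fix a symmetric positive definite map $\mathcal A:\mathrm{Sym}\to\mathrm{Sym}$. In the estimates of Chapters 3 and 4, the positive constants $c$ and $C$ depend only on $\mathcal A$.

**3.1.1 Definition.** Let $D$ be an open disc of radius at most 1. A field $S\in H^1(D,\mathrm{Sym}^+)$ is a *solution* if

(i) $S=\nabla^2\varphi+\Gamma$, where $\varphi\in H^3(D)$, $\Gamma\in C^2(D)$ and $|\nabla\Gamma|,|\nabla^2\Gamma|\le1$;

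(ii) $\int\mathcal AS\cdot\nabla^2\xi\ge0$ for each $\xi\in H^2(D)$ of compact support with $S+\nabla^2\xi\ge0$.

Assume the hypotheses of Theorem 1.2 and let $D$ have closure in $\omega$. Integrating $f_i$ with respect to $x_i$ gives a diagonal field $\sigma^f$ of class 2 with $\operatorname{div}\sigma^f=-f$. Then $\sigma-\sigma^f=-\operatorname{cof}\nabla^2\varphi$, with $\varphi\in H^3$ by Theorem 1.3. For $\xi$ of compact support, $\operatorname{cof}\nabla^2\xi$ is orthogonal to all symmetric gradients. Consequently a small positive multiple of $-\operatorname{cof}\sigma$ is a solution, with $\mathcal A=\operatorname{cof}\circ A\circ\operatorname{cof}$. It therefore suffices to prove that solutions are continuous.

Let $S$ be a solution. Put $T=\mathcal AS$ and let $\lambda$ be the smaller eigenvalue of $S$. Let $U$ be the open set of points near which $S$ has a continuous positive definite representative. By (ii),

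$$\operatorname{div}\operatorname{div}T=0\quad\text{in }U. \tag{3.1.1}$$

We write $\langle\,\cdot\,\rangle_G$ for the mean value over $G$ and $\{y,z\}=\partial_1y\,\partial_2z-\partial_2y\,\partial_1z$. Assertions about circles $\partial B_r\subset D$ are meant for almost every radius, the center being fixed. We put

$$\alpha(r)=\Big(r\int_{\partial B_r}|\nabla S|^2\Big)^{1/2}.$$

On $\partial B_r$ the field $S$ is absolutely continuous, with oscillation at most $C\alpha(r)$.

We shall use Stokes' formula on $B_r$ for the pull–back, by an $H^1$ map, of a smooth 1–form whose coefficients have bounded derivatives on a convex set containing the range. It follows by mollification. In particular,

$$\Big|\int_{B_r}\{S_{ij},S_{kl}\}\Big|\le C\alpha(r)^2. \tag{3.1.2}$$

By (i), $\partial_iS_{kl}$ is symmetric in all three indices up to a bounded term. Hence for every $M\in\mathrm{Sym}$,

$$M_{kl}\,\partial_jT_{ij}\,\partial_iS_{kl}=M_{kl}\,\mathcal A\partial_kS\cdot\partial_lS+J(M)+O(|M||\nabla S|), \tag{3.1.3}$$

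where

$$J(M)=M_{kl}\,(\partial_jT_{ij}\,\partial_kS_{il}-\partial_kT_{ij}\,\partial_jS_{il}).$$

Thus $J(M)$ is a combination of jacobians of components of $S$, with coefficients linear in $M$.

### 3.2 The smaller eigenvalue

**3.2.1 Lemma.** *There is a constant $C_0$ with the following property. If $\lambda\ge C_0(\alpha(r)+r)$ on $\partial B_r$, then $B_r\subset U$, the field $S$ is continuous on the closed disc, and its oscillation there is at most $C(\alpha(r)+r)$.*

**Proof** Let $\varphi'\in\varphi+H^2_0(B_r)$ solve $\operatorname{div}\operatorname{div}\mathcal AS'=0$, where $S'=\nabla^2\varphi'+\Gamma$. We use the regularity theorem for the Dirichlet problem on the unit disc $B$ [12; Chapter 2]: for $z\in H^2(B)$,

$$\|z\|_{H^{7/2}(B)}\le C\big(\|\operatorname{div}\operatorname{div}\mathcal A\nabla^2z\|_{L^2(B)}+\|z\|_{H^3(\partial B)}+\|\partial_nz\|_{H^2(\partial B)}\big).$$

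Recall that $H^{7/2}(B)\subset C^2(\operatorname{cl}B)$.

Fix $x_*\in\partial B_r$. Subtract from $\varphi'$ the quadratic polynomial that has the value and gradient of $\varphi$ at $x_*$ and the hessian $S(x_*)-\Gamma(x_*)$. The tangential derivative of $\nabla\varphi$ is $S-\Gamma$ applied to the unit tangent. So, after the scaling that preserves hessians, the right hand side above is at most $C(\alpha(r)+r)$. Thus $|S'-S(x_*)|\le C(\alpha(r)+r)$, and $S'$ is positive definite if $C_0$ is large.

Definition 3.1.1(ii) now gives $\int_{B_r}\mathcal AS\cdot(S'-S)\ge0$, while $\int_{B_r}\mathcal A S'\cdot(S'-S)=0$. Hence $S=S'$. □

**3.2.2 Lemma.** *There is $c_0>0$ with the following property. Let $u=\Phi(S)$, where $\Phi$ is $L$–Lipschitz with $L\ge1$, and suppose $0\le u\le\lambda$. Let $t>0$ and let the disc $B=B_R(z)\subset D$ satisfy*

$$L(\beta+R)\le c_0t,\qquad\text{where}\quad \beta^2=\int_{B\cap\{u>t/2\}}|\nabla S|^2 .$$

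*Put $\hat u=\max\{u,t/2\}$. Then*

(i) *if $\langle\hat u\rangle_B\ge t$ then $z\in U$;*

(ii) *if $z$ is a Lebesgue point of $S$ then $u(z)\le t+\max\{t,\langle\hat u\rangle_B\}$.*

**Proof** Let $\mu(r)=\langle\hat u\rangle_{B_r(z)}$ and suppose that $\mu(r)\ge t$ for some $r\le R$. We have $\|\nabla\hat u\|_{L^2(B)}\le L\beta$. By Fubini's theorem and Poincaré's inequality there is $r'\in(r/2,r)$ such that

$$|\hat u-\mu(r)|\le CL\beta\ \text{ on }\partial B_{r'},\qquad r'\int_{\partial B_{r'}\cap\{u>t/2\}}|\nabla S|^2\le C\beta^2 .$$

For small $c_0$ we have $\lambda\ge u>t/2$ on the whole circle, and so $\alpha(r')\le C\beta$. Lemma 3.2.1 gives $z\in U$ and $|u(z)-\mu(r)|\le CL(\beta+R)\le t$.

With $r=R$ this proves (i), and also (ii) when $\mu(R)\ge t$. If $\mu(R)<t$, then either $\mu(r)=t$ for some $r$, and we use that $r$, or $\mu(r)<t$ for all $r$, and then $u(z)\le t$. □

**3.2.3 Proposition.** *The function $\lambda$ is continuous and $U=\{\lambda>0\}$. If $\psi\in H^1(D)$ and $0\le\psi\le\lambda$, then*

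$$\int_{B_r}\operatorname{div}T\cdot\nabla\psi=\int_{\partial B_r}\psi\,\operatorname{div}T\cdot n. \tag{3.2.1}$$

**Proof** Let $x_0\notin U$. Apply Lemma 3.2.2 with $u=\lambda$, $L=1$ and

$$t=c_0^{-1}\big(\|\nabla S\|_{L^2(B_{2R}(x_0))}+2R\big).$$

By (i), $\langle\hat u\rangle_{B_{2R}(x_0)}<t$. Hence $\langle\hat u\rangle_{B_R(z)}\le4t$ for $z\in B_R(x_0)$, and (ii) gives $\lambda\le5t$ almost everywhere in $B_R(x_0)$. Since $t\to0$ as $R\to0$, the first assertion follows.

For $s>0$ and $\eta\in C_c^\infty(D)$, the function $\eta(\psi-s)_+$ has compact support in $U$. Insert it in (3.1.1), let $s\to0$, and then let $\eta$ tend to the characteristic function of $B_r$. □

### 3.3 Circles in the compressed region

Hole filling is available on a circle contained in $U$, even if the disc inside it is fractured.

**3.3.1 Lemma.** *If $\partial B_r\subset U$ then $\int_{B_r}|\nabla S|^2\le C(\alpha(r)^2+r^2)$.*

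**Proof** Let the center be 0. Let $\eta$ be a smooth radial function which passes from 1 to 0 in a closed annulus contained in $U$. Let $\Delta_s$ be the five point laplacian with step $s$, and put

$$\xi=\tfrac14s^2\eta\,(\Delta_s\varphi+|x|^2).$$

In the disc enclosed by the annulus, $S+\nabla^2\xi$ is the mean of four translates of $S$ plus $\frac14s^2(2\cdot\mathbf 1-\Delta_s\Gamma)$, and so it is positive semidefinite. On the annulus $S$ is uniformly positive definite, and $\nabla^2\xi\to0$ uniformly as $s\to0$ because $\varphi\in C^2(U)$. Thus $\xi$ may be used in Definition 3.1.1(ii) for small $s$. So may small multiples of $\pm\eta$.

Put $z=\Delta\varphi+|x|^2$. Since $\Delta_s\varphi\to\Delta\varphi$ in $H^1_{\rm loc}$, we obtain

$$\int\operatorname{div}T\cdot\nabla(\eta z)\le0,\qquad\int\operatorname{div}T\cdot\nabla\eta=0 .$$

Shrinking the annulus to $\partial B_r$ gives

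$$\int_{B_r}\operatorname{div}T\cdot\nabla z\le\int_{\partial B_r}(z-\langle z\rangle_{\partial B_r})\operatorname{div}T\cdot n\le C(\alpha(r)+r)\,\alpha(r).$$

We have $\nabla z=\nabla\operatorname{tr}S+O(1)$. The assertion follows from (3.1.3) with $M=\mathbf 1$, from (3.1.2), and from Young's inequality. □

## Chapter 4. Continuity

It remains to control the deviator of $S$, which we identify with the vector

$$w=(S_{11}-S_{22},\,2S_{12}).$$

Put $\rho=|w|$. On $\{\rho>0\}$ write $w=\rho(\cos2\theta,\sin2\theta)$ and put $\nu=(\cos\theta,\sin\theta)$, $e=(-\sin\theta,\cos\theta)$. Then $S=\lambda\mathbf 1+\rho\,\nu\otimes\nu$ and

$$dS=\mathbf 1\,d\lambda+\nu\otimes\nu\,d\rho+(\nu\otimes e+e\otimes\nu)\,\rho\,d\theta. \tag{4.1}$$

The dominant principal stress acts in the direction $e$.

In Sections 4.1–4.3, $S$ is a solution on the unit disc such that

$$\int_{B_1}|\nabla S|^2\le\varepsilon,\qquad\lambda\le\varepsilon, \tag{4.2}$$

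where $\varepsilon$ is below a small constant depending on $\mathcal A$. Discs are centered at 0 unless stated otherwise.

### 4.1 An estimate free of the fracture strain

On $\{\rho>0\}$ define

$$g=|\partial_eS|^2+|\nabla\lambda|^2+\rho^2|\nabla\theta|^2,\qquad h=g+\frac{\lambda|\nabla S|^2}{(1+\rho)^2}.$$

Clearly $h\le C|\nabla S|^2$. By (4.1), $\partial_k\lambda=e\cdot(\partial_kS)e$ and $\rho\,\partial_k\theta=e\cdot(\partial_kS)\nu$. Both expressions contain the direction $e$, so the symmetry of the third derivatives of $\varphi$ gives

$$g\le C(|\partial_eS|^2+1). \tag{4.1.1}$$

**4.1.1 Lemma.** *Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,\frac14]$ and to 1 on $[\frac12,\infty)$. Suppose that $\partial B_r\not\subset U$ and that on $\partial B_r$ the vector $w$ stays within $\frac15$ of a fixed unit vector. Put $\gamma=(r\int_{\partial B_r}h)^{1/2}$. Then for each $\rho_0\in[\frac45,\frac65]$,*

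$$\int_{B_r}\chi(\rho)h\le C\Big(\gamma^{3/2}+\gamma\,\langle|\rho-\rho_0|^2\rangle_{\partial B_r}^{1/2}+\int_{B_r}\chi'(\rho)\lambda^{1/2}h+r\max\chi'\Big).$$

**Proof** Put $F(\rho)=\chi(\rho)\rho/(1+\rho)$ and $\psi=\lambda F(\rho)$. Then (3.2.1) applies, and $\partial_i\psi=M\cdot\partial_iS$ with

$$M=F\,e\otimes e+\lambda F'\,(\nu\otimes\nu-e\otimes e).$$

Thus $\operatorname{div}T\cdot\nabla\psi$ is given by (3.1.3). Its first term satisfies

$$M_{kl}\,\mathcal A\partial_kS\cdot\partial_lS\ge cF|\partial_eS|^2+c\lambda F'|\nabla S|^2-C\lambda F'|\nabla S|g^{1/2}.$$

Each of the jacobians $\{\lambda,\rho\}$, $\rho\{\lambda,\theta\}$, $\rho\{\rho,\theta\}$ is $O(|\nabla S|g^{1/2})$. By (4.1), there are smooth $\pi$–periodic functions $c_1,c_2,c_3$ of $\theta$, depending only on $\mathcal A$, such that

$$J(M)=F\big(c_1\{\lambda,\rho\}+c_2\rho\{\lambda,\theta\}+c_3\rho\{\rho,\theta\}\big)+O(\lambda F'|\nabla S|g^{1/2}).$$

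Consider the 1–form

$$\Theta=\lambda F\,(c_1\,d\rho+c_2\,\rho\,d\theta)+G(\rho)\,c_3\,d\theta,\qquad G(\rho)=\int_0^\rho sF(s)\,ds .$$

In the variables $(\lambda,w)\in[0,1]\times\mathbf R^2$ it is smooth, and its coefficients have bounded derivatives. The pull–back of $d\Theta$ is the displayed main part of $J(M)$ plus

$$\lambda\big((\rho F)'c_2-Fc_1'\big)\{\rho,\theta\}=O\big(\lambda(F/\rho+F')|\nabla S|g^{1/2}\big).$$

We have

$$F\ge\frac\chi5,\qquad F'\ge\frac{\chi}{(1+\rho)^2},\qquad \frac F\rho+F'\le\frac{2\chi}{1+\rho}+\chi'.$$

By (4.1.1), the two positive terms above are therefore at least $c\chi h-C$. All the errors containing $g^{1/2}$ are at most $C(\chi+\chi')\lambda^{1/2}h$, and the part with $\chi$ is absorbed because $\lambda\le\varepsilon$. The last term of (3.1.3) contributes at most $Cr\max\chi'$ to the integral. Hence (3.2.1) and Stokes' formula give

$$c\int_{B_r}\chi h\le\Big|\int_{\partial B_r}\psi\operatorname{div}T\cdot n\Big|+\Big|\int_{\partial B_r}\Theta\Big|+C\int_{B_r}\chi'\lambda^{1/2}h+Cr\max\chi'.$$

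It remains to estimate the boundary terms. Since $\lambda$ vanishes somewhere on the circle, $\lambda\le C\gamma$ on all of it. The terms with the factor $\lambda$ are thus bounded by

$$C\int_{\partial B_r}\lambda|\nabla S|\le C\gamma^{1/2}\int_{\partial B_r}h^{1/2}\le C\gamma^{3/2}.$$

The angle $\theta$ has a single valued branch on the circle, so $\int_{\partial B_r}c_3(\theta)\,d\theta=0$. In the remaining term we may therefore replace $G(\rho)$ by $G(\rho)-G(\rho_0)$. The Cauchy–Schwarz inequality completes the proof. □

### 4.2 Oscillation of the deviator

Let $D_j$ be the disc of radius $2^{-j}$, let $q=160/81$, and let $g_*$ equal $g$ on $\{\rho>\frac12\}$ and 0 elsewhere. Put

$$\bar w_j=\langle w\rangle_{D_j},\qquad o_j=\langle|w-\bar w_j|\rangle_{D_j},$$

$$a_j=2^{-j}\langle|\nabla S|^q\rangle_{D_j}^{1/q},\qquad b_j=2^{-j}\langle g_*^{q/2}\rangle_{D_j}^{1/q}.$$

Hölder's inequality on annuli gives

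$$a_j\le C\sum_{i\ge j}2^{-(i-j)/80}\,\|\nabla S\|_{L^2(D_i\setminus D_{i+1})},$$

and similarly for $b_j$. By Young's convolution inequality,

$$\sum_{i\ge j}a_i^2\le C\int_{D_j}|\nabla S|^2,\qquad\sum_{i\ge j}b_i^2\le C\int_{D_j}g_*. \tag{4.2.1}$$

In particular $a_j\le C\varepsilon^{1/2}\le1$. We also have $o_j\le Ca_j$ and $|\bar w_{j+1}-\bar w_j|\le4o_j$.

**4.2.1 Lemma.** *Let $0\le i\le j$, and let $|\bar w_j|$ and $|\bar w_{j-i}|$ belong to $[\frac9{10},\frac{11}{10}]$. Then*

$$o_j\le C\big(2^{-9i/20}a_{j-i}+2^{11i/20}(b_{j-i}+a_{j-i}^4)+a_j^2\big).$$

**Proof** We may assume $i\ge1$. Write $r=2^{i-j}$, $\kappa=2^{-i}$, $a=a_{j-i}$ and $b=b_{j-i}$. The norms $\|\cdot\|_s$ refer to the normalized Lebesgue measure on $B_r$.

We first show that the direction $\hat w=w/\rho$ is nearly constant. Let $\zeta$ be the piecewise linear function of $\rho$ that equals 0 for $\rho\le\frac12$ and 1 for $\rho\ge\frac34$. Put $v=\zeta^4(\hat w-d)$, where the constant vector $d$ is chosen so that $v$ has mean value 0. Then $|d|\le1$ and

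$$|\nabla v|\le C(g_*^{1/2}+|v|^{3/4}|\nabla S|).$$

Since $\frac{21}{40}=\frac3{160}+\frac1q$, the Sobolev–Poincaré and Hölder inequalities give

$$\|v\|_{40}\le Cr\|\nabla v\|_{40/21}\le C(b+\|v\|_{40}^{3/4}a).$$

Hence $\|v\|_{40}\le C(b+a^4)$.

By Poincaré's inequality and (4.2), the set $Z=\{\rho\ge\frac34\}$ fills at least half of $B_r$. So $d$ lies within $C\|v\|_{40}$ of a unit vector $d_0$, and

$$\|1_Z(\hat w-d_0)\|_{40}\le C(b+a^4). \tag{4.2.2}$$

Choose cartesian coordinates $y_1,y_2$ with $y_1$ along the direction $e$ that corresponds to $\hat w=d_0$. Let $\tilde\rho$ be the truncation of $\rho$ to $[\frac34,\frac54]$. Then

$$|\partial_{y_1}\tilde\rho|\le C\big(g_*^{1/2}+1_Z|\hat w-d_0||\nabla S|\big).$$

Since $\frac1{40}+\frac1q\le\frac{11}{20}$, this and (4.2.2) give

$$r\|\partial_{y_1}\tilde\rho\|_{20/11}\le C(b+a^4),\qquad r\|\partial_{y_2}\tilde\rho\|_{20/11}\le Ca .$$

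The rectangle $K=\{|y_1|<r/2,\ |y_2|<\kappa r\}$ satisfies $D_j\subset K\subset B_r$. Put $\rho_0=\langle\tilde\rho\rangle_K$. Compare $\tilde\rho$ with its mean value on each segment $y_2=\text{const}$ in $K$, and then compare these mean values with each other. We obtain

$$\begin{aligned}\langle|\tilde\rho-\rho_0|\rangle_{D_j}&\le Cr\langle|\partial_{y_1}\tilde\rho|\rangle_K+C\kappa r\langle|\partial_{y_2}\tilde\rho|\rangle_K\\&\le C\kappa^{-11/20}(b+a^4)+C\kappa^{9/20}a .\end{aligned}$$

Where $\rho\ne\tilde\rho$ we have $|w-\bar w_j|\ge\frac3{20}$. Consequently, everywhere,

$$|w-\rho_0d_0|\le|\tilde\rho-\rho_0|+C\,1_Z|\hat w-d_0|+C|w-\bar w_j|^2 .$$

The mean value over $D_j$ of the second term is at most $C\kappa^{-1/20}(b+a^4)$, by (4.2.2). That of the third is at most $Ca_j^2$. Finally, $o_j\le2\langle|w-\rho_0d_0|\rangle_{D_j}$. □

The term $a^4$ comes from the small set on which $S$ may approach the vertex of the cone. We deal with it by shortening the rectangle when necessary.

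**4.2.2 Corollary.** *Let $1\le n\le j$, and let $|\bar w_i|\in[\frac9{10},\frac{11}{10}]$ for all $i\le j$. Then*

$$o_j\le C\,2^{-9n/20}a_{j-n}+C\sum_{i=0}^n\big(2^{11i/20}b_{j-i}+2^{-7i/60}a_{j-i}^2\big).$$

**Proof** Call $i$ good if $a_{j-i}^3\le2^{-i}$. The index 0 is good. For a good $i$, the term with $a_{j-i}^4$ in Lemma 4.2.1 is dominated by the first term. If $n$ is good, use $i=n$. Otherwise there is a good $i<n$ such that $i+1$ is not good. For this $i$,

$$2^{-9i/20}a_{j-i}\le2^{-7i/60}\,2^{-2i/3}\le C\,2^{-7(i+1)/60}a_{j-i-1}^2 .\qquad\square$$

### 4.3 The iteration

**4.3.1 Proposition.** *For each $\delta\in(0,\frac1{10}]$ there is $\varepsilon=\varepsilon(\delta,\mathcal A)>0$ such that (4.2) and $|\bar w_0|=1$ imply $|\bar w_j-\bar w_0|\le\delta$ for all $j$.*

**Proof** We shall choose first a large integer $k_0\ge5$ and then $\varepsilon$. Assume the assertion for all $j\le j_*$. We prove it for $j_*+1$, with constants independent of $j_*$.

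For $k\ge4$ put

$$l_k=\tfrac12-\tfrac1k,\qquad H_k=\int_{D_{2^k}\cap\{\rho>l_k\}}h .$$

We claim that

$$H_k\le2^{-12k/5} \tag{4.3.1}$$

for $k=k_0-1$, for $k=k_0$, and for all $k>k_0$ with $2^k\le j_*$. The first two cases hold if $\varepsilon$ is small. Let now $k\ge k_0$ and $N=2^k\le j_*$, and assume (4.3.1) for $k-1$ and $k$.

*Step 1: the sum of the oscillations.* Apply Corollary 4.2.2 with $n=\lceil6k/5\rceil\le N/2$ and sum over $j$. By the Cauchy–Schwarz inequality and (4.2.1),

$$\begin{aligned}\sum_{j=N}^{\min\{2N,j_*\}}o_j&\le CN^{1/2}\big(N^{-27/50}+N^{33/50}H_{k-1}^{1/2}\big)+C\sum_{j=N/2}^{2N}a_j^2\\&\le CN^{-1/25}+C\sum_{j=N/2}^{2N}a_j^2 .\end{aligned} \tag{4.3.2}$$

In Steps 2–4 we suppose that $2N\le j_*$ and prove (4.3.1) for $k+1$. We consider the circles of radius $r=2^{-s}$ with $s\in[N+1,2N]$.

*Step 2: the choice of a circle.* Suppose first that $\partial B_r\subset U$ for a set of $s$ of measure at least $N/2$. By Lemma 3.3.1, the increasing function $Y(r)=r^2+\int_{B_r}|\nabla S|^2$ satisfies $Y\le CrY'$ at these radii. Integrating $Y'/Y$ gives

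$$H_{k+1}\le CY(2^{-2N})\le C\,2^{-cN},$$

which is sufficient when $k_0$ is large.

In the opposite case, $\partial B_r\not\subset U$ for a set of $s$ of measure at least $N/2-1$. With $j=\lfloor s\rfloor$, consider the three quantities

$$\alpha(r)^2,\qquad\langle|w-\bar w_j|\rangle_{\partial B_r},\qquad r\int_{\partial B_r\cap\{\rho>l_k\}}h .$$

Their integrals with respect to $s$ are at most $C$, $C$ and $CH_k$, respectively; the second bound is (4.3.2). By Chebyshev's inequality there is a circle $\partial B_r\not\subset U$ on which they are at most $C/N$, $C/N$ and $CN^{-17/5}$.

On this circle $|w-\bar w_j|\le CN^{-1/2}$. Hence $|w-\bar w_0|\le\frac15$ there, and in particular $\rho\ge\frac45$. With $\rho_0=|\bar w_j|$, the quantities in Lemma 4.1.1 satisfy

$$\gamma\le CN^{-17/10},\qquad\langle|\rho-\rho_0|^2\rangle_{\partial B_r}^{1/2}\le C(N^{-1/2}N^{-1})^{1/2}=CN^{-3/4}. \tag{4.3.3}$$

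*Step 3: $\lambda$ is small where the cut–off varies.* Put $l'=(l_k+l_{k+1})/2$. We show that

$$\lambda\le2N^{-1/2}\quad\text{almost everywhere on }B_r\cap\{l'\le\rho\le\tfrac12\}. \tag{4.3.4}$$

Let $\zeta$ be piecewise linear, equal to 1 on $[l',\frac12]$ and to 0 outside $(l_k,\frac34)$. Put $u=\min\{\lambda,1\}\,\zeta(\rho)$ and $t=N^{-1/2}$. Then $u$ is a function of $S$ with a Lipschitz constant $L\le Ck^2$. On $\{u>t/2\}$ we have $\rho>l_k$ and $h\ge ct|\nabla S|^2$. Since $B_{2r}\subset D_N$,

$$\beta^2:=\int_{B_{2r}\cap\{u>t/2\}}|\nabla S|^2\le CH_k/t\le CN^{-19/10}.$$

Thus $L(\beta+r)/t$ is as small as we wish when $k_0$ is large.

The function $\hat u-t/2=(u-t/2)_+$ vanishes on $\partial B_r$, because $\rho\ge\frac45$ there. Poincaré's inequality on $B_{2r}$ therefore gives

$$\langle\hat u\rangle_{B_r(z)}\le t/2+CL\beta\le t\qquad\text{for every }z\in B_r .$$

Lemma 3.2.2(ii) yields $u\le2t$ almost everywhere in $B_r$, which proves (4.3.4).

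*Step 4: the decay of $H_k$.* Apply Lemma 4.1.1 with $\chi=0$ below $l'$, $\chi=1$ above $l_{k+1}$, and $\chi'\le Ck^2$. By (4.3.3) and (4.3.4),

$$H_{k+1}\le\int_{B_r}\chi(\rho)h\le C\big(N^{-51/20}+N^{-49/20}+k^2N^{-1/4}N^{-12/5}+k^22^{-N}\big).$$

Since $12/5=48/20$, the right hand side is at most $(2N)^{-12/5}$ for large $k_0$. This proves the claim.

*Step 5: conclusion.* For $j<2^{k_0}$ we use $o_j\le C\varepsilon^{1/2}$, and for the other $j\le j_*$ we sum (4.3.2) over $k$. Each $a_j^2$ occurs at most three times. By (4.2.1),

$$|\bar w_{j_*+1}-\bar w_0|\le4\sum_{j=0}^{j_*}o_j\le C\big(2^{k_0}\varepsilon^{1/2}+2^{-k_0/25}+\varepsilon\big).$$

This is at most $\delta$ if $k_0$ is large and then $\varepsilon$ is small. □

### 4.4 Proofs of the main results

**4.4.1 Proof of Theorem 1.2.** Let $S$ be a solution. It is continuous on $U$, and $\lambda$ is continuous everywhere. We must show that the essential oscillation of $w$ over $B_R(x_0)$ tends to 0 as $R\to0$, for every $x_0\notin U$.

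Fix $\delta\in(0,\frac1{10}]$ and let $\varepsilon$ be given by Proposition 4.3.1. Since $\lambda(x_0)=0$, for all sufficiently small $R\le\delta$ we have

$$\int_{B_{2R}(x_0)}|\nabla S|^2\le\varepsilon\delta^2,\qquad \lambda\le\varepsilon\delta\ \text{ on }B_{2R}(x_0).$$

Let $y\in B_R(x_0)$ be a Lebesgue point of $w$ and write $w_{y,r}=\langle w\rangle_{B_r(y)}$. If $r\le R$ and $\mu=|w_{y,r}|\ge\delta$, then $x\mapsto S(y+rx)/\mu$ is a solution satisfying the hypotheses of Proposition 4.3.1. Hence

$$|w(y)-w_{y,r}|\le\delta\,|w_{y,r}| .$$

If $|w_{y,R}|\ge\delta$, we use this with $r=R$. Otherwise either $|w_{y,r}|=\delta$ for some $r$, or $|w_{y,r}|<\delta$ for all $r$. In both of these cases $|w(y)|\le2\delta$. Thus always

$$|w(y)-w_{y,R}|\le\delta|w_{y,R}|+3\delta .$$

Poincaré's inequality gives $|w_{y,R}-w_{x_0,R}|\le C\delta$. Therefore

$$|w-w_{x_0,R}|\le C\delta\,(1+|w_{x_0,R}|)\quad\text{almost everywhere in }B_R(x_0).$$

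One fixed choice of $\delta$ and $R$ shows that $w$ is bounded near $x_0$. The right hand side is then bounded by a fixed multiple of $\delta$ for small $R$, and we let $\delta\to0$. □

**4.4.2 Proof of Corollary 1.4.** The fields $\sigma_\varepsilon$ of Chapter 2 are bounded in $H^1_{\rm loc}(\omega)$, hence in $L^4_{\rm loc}(\omega)$. By Lemma 2.1.1, along a subsequence $v_\varepsilon$ converges weakly* in $L^\infty(B)$ to some $u$, and $p_\varepsilon$ converges to a measure $p\ge0$. Then $Eu=A\sigma+p$.

For $0\le\zeta\in C_c^\infty(B)$ we have

$$0\le\int\zeta\,\sigma_\varepsilon\cdot p_\varepsilon=\int\big(\zeta f\cdot v_\varepsilon-v_\varepsilon\cdot\sigma_\varepsilon\nabla\zeta-\zeta A\sigma_\varepsilon\cdot\sigma_\varepsilon\big).$$

The right hand side converges to the same expression with $u$ and $\sigma$. Mollifying the continuous field $\sigma$, we see that this limit equals $\int\zeta\,\sigma\cdot dp$. The last integral is nonpositive, because $\sigma\le0$ and $p\ge0$. Hence $\sigma\cdot p=0$, which for semidefinite matrices is equivalent to $\sigma p=0$. □

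**4.4.3 Proof of Corollary 1.5.** Take $A=\operatorname{cof}\circ\mathcal A\circ\operatorname{cof}$, $V=H^1$, $u_0=0$ and $\ell(v)=-\int\operatorname{cof}\nabla^2\varphi_0\cdot Ev$, so that $f=0$.

The difference of two equilibrated fields, extended by 0, is divergence free in $\mathbf R^2$. Its Airy function is affine outside $\Omega$. Hence the equilibrated fields are exactly the fields $-\operatorname{cof}\nabla^2\varphi$ with $\varphi\in\varphi_0+H^2_0(\Omega)$, and the admissible ones are those with $\varphi$ convex. Assumption **S** holds on every relatively compact open subset of $\Omega$, so Theorems 1.2 and 1.3 apply. □

## Chapter 5. Examples

In both examples $m=2$, $V=H^1$, $u_0=0$ and $f=0$.

**5.1 Example** (Assumption **S** cannot be replaced by the existence of an admissible field). Let $\Omega=(0,1)^2$, let $0\le k\in L^2(0,1)$, and put $\ell(v)=-\int_\Omega k(x_2)\,\partial_1v_1$.

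If $\tau$ is admissible, the choice $v=(0,x_2)$ gives $\int\tau_{22}=0$. Since $\tau\le0$, this forces $\tau_{22}=\tau_{12}=0$. The functions $\partial_1v_1$ are dense in $L^2$, so $\tau_{11}=-k(x_2)$. Thus $\sigma=\operatorname{diag}(-k(x_2),0)$, which may be discontinuous and unbounded.

**5.2 Example** (the tip of a crack). Let $\Omega$ be the unit disc and $A$ the identity. With $z=x_1+ix_2=re^{i\vartheta}$, $|\vartheta|\le\pi$, consider the following stress function of Westergaard's type [17]:

$$\varphi=\tfrac12x_2^2+\tfrac4{15}\operatorname{Re}z^{5/2}+\tfrac23x_2\operatorname{Im}z^{3/2}.$$

Writing $c=\cos(\vartheta/2)$ and $s=\sin(\vartheta/2)$, we have

$$\nabla^2\varphi=\begin{bmatrix}0&0\\0&1\end{bmatrix}+c\sqrt r\begin{bmatrix}c^2&sc\\sc&1+s^2\end{bmatrix}.$$

So $\varphi$ is convex and of class 2 on $\mathbf R^2$. Its hessian is positive definite off the half line $\Lambda=\{x_2=0,\ x_1\le0\}$, and both $\varphi$ and $\nabla\varphi$ vanish on $\Lambda$.

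We claim that $-\operatorname{cof}\nabla^2\varphi$ is the equilibrium stress for its own boundary tractions. Let $\xi\in H^2_0(\Omega)$ satisfy $\nabla^2(\varphi+\xi)\ge0$, and extend $\xi$ by 0. Then $\varphi+\xi$ is convex on $\mathbf R^2$ and vanishes with its gradient at $(-2,0)$. It is therefore nonnegative, and so $\xi\ge0$ on $\Lambda$. We have $\Delta\varphi=1+2\operatorname{Re}\sqrt z$, and the distributional laplacian of $\operatorname{Re}\sqrt z$ is $|x_1|^{-1/2}$ times the length measure on $\Lambda$. Hence

$$\int_\Omega\nabla^2\varphi\cdot\nabla^2\xi=\int_\Omega\Delta\varphi\,\Delta\xi=2\int_{-1}^0|x_1|^{-1/2}\,\xi(x_1,0)\,dx_1\ge0,$$

which proves the claim.

To verify **S** near the origin, take $\xi_0=k(x_1)\zeta(x_2)$ with $k,\zeta\in C_c^\infty(-\frac12,\frac12)$. Choose $\zeta=1$ near 0, $k''\ge0$ for $x_1\le\frac14$, and $k''(0)>0$. Then $\nabla^2\xi_0\ge0$ near $\Lambda$, while $\nabla^2\varphi$ is uniformly positive definite on the rest of the support of $\xi_0$. For small $t>0$, the hessian of $\varphi+t\xi_0$ is thus positive semidefinite everywhere and positive definite near the origin.

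Theorem 1.2 therefore applies in a neighborhood of the origin. On the positive $x_1$ axis, however, $\sigma_{22}=-\sqrt{x_1}$. So its conclusion cannot be improved to Hölder continuity with any exponent greater than $1/2$.

## Chapter 6. References

1 Alberti, G.; Ambrosio, L.: *A geometrical approach to monotone functions in $\mathbf R^n$* Math. Z. **230** (1999) 259–316

2 Anzellotti, G.: *A class of convex non-coercive functionals and masonry-like materials* Ann. Inst. H. Poincaré Anal. Non Linéaire **2** (1985) 261–307

3 Babadjian, J.-F.; Francfort, G. A.: *Continuity equation and characteristic flow for scalar Hencky plasticity* (2020) arXiv:2005.07612

4 Babadjian, J.-F.; Giacomini, A.; Mora, M. G.: *Spatial regularity for general yield criteria in dynamic and quasi-static perfect plasticity* (2024) arXiv:2411.02167

5 Babadjian, J.-F.; Mora, M. G.: *Stress regularity in quasi-static perfect plasticity with a pressure dependent yield criterion* J. Differential Equations **264** (2018) 5109–5151

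6 Bensoussan, A.; Frehse, J.: *Asymptotic behaviour of the time dependent Norton–Hoff law in plasticity theory and $H^1$ regularity* Comment. Math. Univ. Carolin. **37** (1996) 285–304

7 Caffarelli, L. A.; Friedman, A.: *The obstacle problem for the biharmonic operator* Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6** (1979) 151–184

8 Carlier, G.; Lachand-Robert, T.: *Regularity of solutions for some variational problems subject to a convexity constraint* Comm. Pure Appl. Math. **54** (2001) 583–594

9 Del Piero, G.: *Constitutive equation and compatibility of the external loads for linear elastic masonry-like materials* Meccanica **24** (1989) 150–162

10 Fuchs, M.; Seregin, G.: *Variational methods for problems from plasticity theory and for generalized Newtonian fluids* Lecture Notes in Math. 1749, Berlin, Springer (2000)

11 Giaquinta, M.; Giusti, E.: *Researches on the equilibrium of masonry structures* Arch. Rational Mech. Anal. **88** (1985) 359–392

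12 Lions, J.-L.; Magenes, E.: *Non-homogeneous boundary value problems and applications, volume I* Berlin, Springer (1972)

13 Lucchesi, M.; Padovani, C.; Pasquinelli, G.; Zani, N.: *Masonry constructions: mechanical models and numerical applications* Berlin, Springer (2008)

14 Seregin, G. A.: *On the differentiability of the stress tensor in the Coulomb–Mohr theory of plasticity* St. Petersburg Math. J. **4** (1993)

15 Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015)

16 Temam, R.: *Mathematical problems in plasticity* Paris, Gauthier–Villars (1985)

17 Westergaard, H. M.: *Bearing pressures and cracks* J. Appl. Mech. **6** (1939) A49–A53

18 Widman, K.-O.: *Hölder continuity of solutions of elliptic systems* Manuscripta Math. **5** (1971) 299–308
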